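# Exact Conic Convexification of a Separable Function Can Fail at a Single Node of a Water Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the convex hull of $\mathcal S^\kappa=\{(x,y)\in\mathcal G\times\mathbb R^n: y_j=x_j^\kappa,\ j=1,\dots,n\}$, where $\mathcal G\subseteq[0,1]^n$ is a polytope. We ask whether this hull has an extended formulation, of any finite size, that uses semidefinite, power and exponential cones. For $3/2<\kappa<2$, a range that contains the Hazen–Williams exponent $1.852$, we prove that it has none when $\mathcal G=\{x\in[0,1]^4:x_1+x_2-x_3+x_4=\delta\}$ with $0<\delta<1$. This set models one demand node with four pipes and fixed flow directions. For every $1<\kappa<2$, we reach the same conclusion for all ground sets $\{x\ge0:Ax=b\}$ in general position that have at least two equations and dimension at least two. It also holds for the standard simplex when the exponent depends on the coordinate, provided that three exponents lie in $(1,2)$ and one exceeds $2$.

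## 1 Introduction

Let $\kappa>1$, let the *ground set* $\mathcal G\subseteq[0,1]^n$ be a nonempty polytope, and put
$$\mathcal S^\kappa=\{(x,y)\in\mathcal G\times\mathbb R^n:\ y_j=x_j^\kappa,\ j=1,\dots,n\}.$$
Describing $\operatorname{conv}(\mathcal S^\kappa)$ amounts to convexifying all the functions $\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ over $\mathcal G$ at once. Dey and Kocuk [6] posed this problem and built relaxations for it from power cones, semidefinite constraints and reformulation techniques.

One of their motivations is a node of a potential-based flow network. Once the flow directions are fixed and the variables are scaled, $x_j$ is the flow in the $j$-th adjacent pipe and $y_j$ is the potential drop along it. Conservation of flow gives the ground set
$$\mathcal G=\{x\in[0,1]^n:\ a^Tx=b\},\tag{1}$$
where $a_j>0$ for entering pipes and $a_j<0$ for leaving pipes. Gas networks have $\kappa=2$. Water networks under the Hazen–Williams law have $\kappa=1.852$ [5].

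Several positive results are known for $\kappa=2$. The hull is semidefinite representable whenever $\dim\mathcal G\le3$ [1], and hence at every node with four pipes. Over the standard simplex, the doubly nonnegative relaxation is exact in every dimension. This was conjectured in [6] and proved by Blekherman, Dey, Dunbar and Kocuk [3]. Convexification of gas junctions has also been used computationally [10]. For other exponents, the relaxations tested in [6] leave a gap, and one may hope to close it by adding variables and cones. We show that at a water network node this can be impossible.

The closest negative results concern semidefinite formulations. Scheiderer [13] found the first convex semialgebraic sets that have none, and Bodirsky, Kummer and Thom [4] showed that the copositive cones of order at least five are among them. Those examples involve products of different variables, and the arguments do not allow exponential cones or power cones with irrational exponents. The obstruction of Saunderson [11] allows these cones, but needs a bound on the order of the semidefinite blocks.

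We borrow three ideas: the factorization of valid inequalities through a cone [9], the generic smoothness of such a factorization [8], and the study of small rescalings around a generic point [13]. Our obstruction uses valid inequalities that are tight at two nearby points, at both of which the same pipe is idle. When that pipe opens, the slack grows linearly at one point and more slowly at the other. We show that a fixed conic formulation cannot change this slope as quickly as the valid inequalities do.

The results are organized as follows.

- Section 2 treats general ground sets.
  - Theorem 1 gives the obstruction. It allows semidefinite blocks of any order together with power and exponential cones.
  - For $1<\kappa<2$, Theorem 2 and Corollary 1 exclude exact formulations for all ground sets $\{x\ge0:Ax=b\}$ in general position with at least two equations and dimension at least two.
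- Section 3 treats a single equation.
  - Our main result is Theorem 3. Let $3/2<\kappa<2$, and suppose that a node can operate with one pipe strictly between its bounds and three idle pipes that do not all have the same direction. Then its hull has no exact formulation.
  - Theorem 4 gives the same conclusion for the standard simplex with three exponents in $(1,2)$ and one above $2$. Multiple exponents are listed as a future direction in [6].
  - Proposition 2 shows that the pairs of minimizers used in Theorem 3 do not exist when $\kappa\notin(3/2,2)$.

These results concern exact formulations and do not limit approximation. They do not cover the standard simplex with a common exponent.

**Notation.** We write $r_+=\max\{r,0\}$, $|\cdot|$ for the Euclidean norm, and $\Delta^n$ for the standard simplex in $\mathbb R^n$. A *box* is a nonempty product of bounded open intervals. The dual of a cone $K$ is $K^*$. The letter $C$ denotes a positive constant that may change from line to line.

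## 2 General Ground Sets

We specify the admissible formulations in Section 2.1, prove the obstruction in Section 2.2, and apply it to ground sets with several equations in Section 2.3.

### 2.1 Conic representations

We call a set or map *definable* if it is first-order definable, with real parameters, in the real field with the exponential function. This class contains all semialgebraic sets and all maps $x\mapsto x^\kappa$. It is closed under first-order constructions such as taking limits. By Wilkie's theorem [14] the structure is o-minimal, so the following facts hold [7].

- **(D1)** A definable function on $(0,s_0)$ is constant or strictly monotone near $0$. In particular, it has a limit in $[-\infty,\infty]$ at $0$.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable map on a box is $C^2$ on some smaller box. If its image is countable, it is therefore constant on that box.
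- **(D4)** A definable finite-to-one map from a nonempty open subset of $\mathbb R^2$ to $\mathbb R^2$ has an image with nonempty interior.

**Definition 1.** A convex set is *conic representable* if it equals $\pi(K\cap\mathcal L)$, where $\pi$ is an affine map, $\mathcal L$ is an affine subspace, and $K$ is a finite product of cones. Each factor of $K$ is either a positive semidefinite cone of any order or a definable closed convex cone in $\mathbb R^3$.

This includes linear and second-order cone constraints, power cones with arbitrary real exponents, and the exponential cone. All relaxations in [6] are conic representable.

**Remark 1.** Suppose that $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable, and let finitely many conic representable sets $\mathcal T_i$ cover $\mathcal S^\kappa$. Then some linear objective has a strictly smaller infimum over $\bigcup_i\mathcal T_i$ than over $\mathcal S^\kappa$. Otherwise the $\mathcal T_i$ would be bounded and $\operatorname{conv}(\mathcal S^\kappa)$ would be the hull of their union, which is representable by the usual homogenization [2]. Thus no finite subdivision chosen independently of the objective closes the gap.

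**Remark 2.** If $\operatorname{conv}(\mathcal S^\kappa)$ is conic representable, it remains so when $\mathcal G$ is replaced by a face, or when a coordinate is fixed at a value $\hat x_j$. In both cases the new hull is an affine section of the old one. In the second case the section is $x_j=\hat x_j$, $y_j=\hat x_j^\kappa$, by strict convexity.

### 2.2 An obstruction

The following example shows the idea. The function
$$\lambda^2(\lambda+1)^2-\lambda s+s^{3/2}$$
is nonnegative for $s\ge0$. Suppose that it were a sum of squares of polynomials in $\lambda$ and a root of $s$. By its Newton polygon, the coefficient of $s^{1/2}$ in each polynomial would not depend on $\lambda$. All these coefficients vanish at $\lambda=0$, where the function is $s^{3/2}$. They cannot all vanish at $\lambda=-1$, where it is $s+s^{3/2}$.

To extend this argument to arbitrary formulations, we need two technical lemmas. Call a definable function $\phi$ *moderate* if $|\phi(t)|=t^{\gamma+o(1)}$ as $t\downarrow0$ for some real $\gamma$, its *order*.

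**Lemma 1.** *Let $\phi_1,\dots,\phi_r$ be moderate with $\phi_{j+1}=o(\phi_j)$, and let $\eta>0$. For all sufficiently small $t$, every $g=\sum_jc_j\phi_j$ satisfies*
$$\max_j|c_j\phi_j(t)|\le t^{-\eta}\max_{0\le k<r}|g(2^{-k}t)|.$$

*Proof.* We use induction on $r$, the case $r=1$ being trivial. Since $\phi_1(t)/\phi_1(2^{-k}t)=t^{o(1)}$ and $\eta$ is arbitrary, we may divide by $\phi_1$. After changing signs, we then have $\phi_1=1$, while $\phi_2,\dots,\phi_r$ are positive, increasing near $0$, and tend to $0$.

For $j\ge2$ put $\psi_j(t)=\phi_j(t)-\phi_j(t/2)$. Then
$$0<\psi_j(t)\le\phi_j(t)=\sum_{k\ge0}\psi_j(2^{-k}t).$$
If $\psi_j=O(t^\gamma)$ with $\gamma>0$, the sum gives $\phi_j=O(t^\gamma)$. Hence $\psi_j$ is moderate and has the same order as $\phi_j$. Similarly, $\psi_{j+1}\ge c\psi_j$ near $0$ with $c>0$ would give $\phi_{j+1}\ge c\phi_j$. So $\psi_{j+1}=o(\psi_j)$ by (D1).

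Apply the induction hypothesis, with a smaller $\eta$, to $g(t)-g(t/2)=\sum_{j\ge2}c_j\psi_j(t)$. Since $\phi_j/\psi_j=t^{o(1)}$, this bounds the terms with $j\ge2$. The identity $c_1=g(t)-\sum_{j\ge2}c_j\phi_j(t)$ bounds the remaining one. ∎

Now let $U$ be a box, let $R(u,s)$ be a definable matrix function on $U\times(0,s_0)$, and let $0<\gamma\le1$. Define the subspace
$$Y(u)=\{w:\ |R(u,s)w|=O(s^\gamma)\text{ as }s\downarrow0\}.$$
Let $L(u)$ be the linear map that vanishes on $Y(u)^\perp$ and satisfies
$$L(u)w=\lim_{s\downarrow0}s^{-\gamma}R(u,s)w\qquad\text{for }w\in Y(u).$$
The limit exists by (D1), and $L$ is definable.

**Lemma 2.** *Every box in $U$ contains a box $V$ on which $L$ is $C^2$ and which has the following property. For each $\eta>0$ and all sufficiently small $t>0$, if*
$$|R(u,s)w|\le1+s^2/t^2\quad\text{on }U\times(0,s_0),\tag{2}$$
*then the first and second derivatives of $u\mapsto L(u)w$ have norm at most $t^{-\gamma-\eta}$ on $V$.*

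*Proof.* By (D3), choose $V$ so that $L$ is $C^2$ near its closure. Choose finitely many points $u^i\in V$ with
$$\bigcap_i\ker L(u^i)=\bigcap_{u\in V}\ker L(u).$$
For each row $\rho(s)^T$ of one of the matrices $R(u^i,s)$, let $N_\rho=\{w:\rho(s)^Tw=o(s^\gamma)\}$. A vector lying in all the $N_\rho$ is annihilated by every $L(u)$ with $u\in V$. The derivatives in question are therefore bounded by $C\sum_\rho\operatorname{dist}(w,N_\rho)$. It suffices to prove $\operatorname{dist}(w,N_\rho)\le Ct^{-\gamma-\eta/2}$ for each $\rho$.

Consider the vectors $w$ for which $\rho(s)^Tw$ is bounded near $0$. They form a subspace that contains all solutions of (2). The germs at $0$ of these functions form a finite-dimensional space. Quotients of germs have limits by (D1), so Gaussian elimination gives a basis with $\phi_{j+1}=o(\phi_j)$. On a fixed interval $(0,s_1)$ we can write
$$\rho(s)^Tw=\sum_jc_j(w)\phi_j(s),$$
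with linear forms $c_j$.

Let $w$ satisfy (2). The $\phi_j$ are linearly independent on $(0,s_1)$, so evaluation at finitely many fixed points gives $|c_j(w)|\le Ct^{-2}$. Thus the terms with $\phi_j=O(s^2)$ are bounded by $C$ on $(0,t]$. The remaining $\phi_j$ lie between $s^2$ and $C$ in absolute value near $0$, so they are moderate. By (2), the sum of their terms is also bounded by $C$ on $(0,t]$. Lemma 1 gives $|c_j(w)\phi_j(t)|\le Ct^{-\eta/2}$ for these indices.

In particular, $|c_j(w)|\le Ct^{-\gamma-\eta/2}$ whenever $\phi_j$ is not $o(s^\gamma)$. The common kernel of these forms $c_j$ lies in $N_\rho$, and the required bound follows. ∎

We can now state the obstruction.

**Theorem 1.** *Let $\mathcal T$ be a convex set, $U$ a box, $\xi:U\times(0,s_0)\to\mathcal T$ a definable map, and $0<\theta<1$. Suppose that for each $u^0\in U$ there is $M>0$ with the following property. For all small $\epsilon>0$ there are an affine function $f_\epsilon\ge0$ on $\mathcal T$ and points $u_\epsilon,v_\epsilon\in U$, tending to $u^0$ with $|u_\epsilon-v_\epsilon|\le M\epsilon$, such that $F=f_\epsilon\circ\xi$ satisfies*

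- **(a)** $\lim_{s\downarrow0}F(v_\epsilon,s)/s=0$;
- **(b)** $\epsilon/M\le\lim_{s\downarrow0}F(u_\epsilon,s)/s<\infty$;
- **(c)** $F(u,s)\le M(1+\epsilon^{-2\theta}s^2)$ *on* $U\times(0,s_0)$.

*Then $\mathcal T$ is not conic representable.*

*Proof.* Suppose that $\mathcal T=\pi(K\cap\mathcal L)$ with $K=\prod_iK_i$. Replace $K$ by its smallest face containing $K\cap\mathcal L$. The factors remain admissible, because faces of semidefinite cones are semidefinite cones and proper faces of cones in $\mathbb R^3$ are polyhedral. Now $\mathcal L$ meets the relative interior of $K$.

By (D2), choose a definable map $B=(B_i)$ into $K\cap\mathcal L$ with $\pi\circ B=\xi$. By conic duality, for each $f_\epsilon$ there are $c\ge0$ and $A_i\in K_i^*$ such that
$$F=c+\sum_iF_i,\qquad F_i(u,s)=\langle A_i,B_i(u,s)\rangle\ge0.\tag{3}$$
The maps $B_i$ do not depend on $u^0$ or $\epsilon$.

We choose a box $V\subseteq U$ by treating the factors one after another.

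- If $K_i$ is semidefinite, apply Lemma 2 with $R=B_i^{1/2}$ and $\gamma=1/2$.
- Otherwise, apply it with $R=B_i^T$ and $\gamma=1$.

Denote the resulting subspaces and maps by $Y_i(u)$ and $L_i(u)$.

For a factor of the second kind, $\Phi_i(u)=K_i^*\cap Y_i(u)$ is a face of $K_i^*$. Indeed, if a sum of nonnegative functions is $O(s)$, then so is each summand. A convex cone in $\mathbb R^3$ has only countably many faces of dimension at least two, since its proper two-dimensional faces have disjoint relative interiors that are open in its boundary. By (D3), we may shrink $V$ so that one of the following holds throughout $V$:

1. $\Phi_i(u)$ does not depend on $u$;
2. $L_i(u)$ vanishes on $\Phi_i(u)$;
3. $\Phi_i(u)$ is one-dimensional and $L_i(u)$ is not identically zero on it.

Fix $u^0\in V$ and $\eta>0$ with $\theta(1+2\eta)<1$. Let $\epsilon$ be small, so that $u_\epsilon,v_\epsilon\in V$, and put $t=\epsilon^\theta$. By (a), we have $c=0$ in (3). Each $F_i$ satisfies (a) and (c). By (b) and (D1), the limits $\mu_i=\lim_{s\downarrow0}F_i(u_\epsilon,s)/s$ are finite and
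$$\sum_i\mu_i\ge\epsilon/M.\tag{4}$$
We show that $\mu_i\le C\epsilon^2t^{-1-2\eta}$ for every $i$.

*Case 1: $K_i$ is a semidefinite cone of order $m$.* Write $A_i=\sum_{k=1}^mw_kw_k^T$, so that $F_i=\sum_k|B_i^{1/2}w_k|^2$. Then $w_k\in Y_i(u_\epsilon)\cap Y_i(v_\epsilon)$, and
$$L_i(v_\epsilon)w_k=0,\qquad \mu_i=\sum_k|L_i(u_\epsilon)w_k|^2.$$
By (c), the vector $w_k/\sqrt M$ satisfies (2). Lemma 2 gives $|L_i(u_\epsilon)w_k|\le C\epsilon t^{-1/2-\eta}$, as required.

*Case 2: $K_i$ is a definable cone in $\mathbb R^3$.* We have
$$A_i\in\Phi_i(u_\epsilon)\cap\Phi_i(v_\epsilon),\qquad L_i(v_\epsilon)A_i=0,\qquad \mu_i=L_i(u_\epsilon)A_i.$$
Alternative 2 gives $\mu_i=0$, and alternative 3 forces $A_i=0$. Under alternative 1, we have
$$h(u):=L_i(u)A_i=\lim_{s\downarrow0}F_i(u,s)/s\ge0\quad\text{for every }u\in V.$$
Since $h(v_\epsilon)=0$, also $\nabla h(v_\epsilon)=0$. The vector $A_i/M$ satisfies (2), so Lemma 2 and Taylor's formula give $\mu_i=h(u_\epsilon)\le C\epsilon^2t^{-1-\eta}$.

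Together with (4), these bounds give $\epsilon\le C\epsilon^{2-\theta(1+2\eta)}$. This is false for small $\epsilon$. ∎

The next lemma produces the required inequalities by splitting a zero of order four into two double zeros. It is here that $\kappa<2$ gives $\theta<1$.

**Lemma 3.** *Let $1<\kappa<2$, and put*
$$p=\frac{\kappa}{\kappa-1}>2,\qquad \theta=\frac{4-\min\{p,3\}}{p}\in(0,1).$$
*Let $I$ be a compact interval with $0$ in its interior. Let $W,e_0,\dots,e_3$ be continuous on $I$ and smooth near $0$. Suppose that $W$ has a zero of order exactly four at $0$ and is positive elsewhere on $I$, and that $e_0,\dots,e_3$ have a nonzero Wronskian at $0$.*

*Then for small $\epsilon>0$ there is $W_\epsilon=W+\sum_i\gamma_i(\epsilon)e_i$, with $\gamma_i(\epsilon)\to0$, that has double zeros at $0$ and $-\epsilon$. Moreover, for each $D>0$ there is $C$, independent of $\epsilon$, such that*
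$$W_\epsilon(\lambda)-D\lambda_+s+C(\epsilon^{-\theta}s)^\kappa\ge0\qquad(\lambda\in I,\ s\ge0).\tag{5}$$

*Proof.* The double zeros mean that the divided differences of $W_\epsilon$ on the four initial segments of $(0,0,-\epsilon,-\epsilon)$ vanish. This is a linear system in $\gamma$. As $\epsilon\to0$, its matrix tends to the invertible matrix $(e_i^{(k)}(0)/k!)$ and its right-hand side tends to $0$. Hence it has a solution $\gamma(\epsilon)\to0$.

On a small fixed interval around $0$, the derivative $W_\epsilon^{(4)}$ is bounded below by a positive constant. The Hermite remainder formula then gives
$$W_\epsilon(\lambda)\ge c\,\lambda^2(\lambda+\epsilon)^2$$
on that interval, with $c>0$ independent of $\epsilon$. After decreasing $c$, this holds on the rest of $I$ by uniform convergence.

Let $p'=\min\{p,3\}$. For $\lambda\ge0$ we have $\lambda^2(\lambda+\epsilon)^2\ge\epsilon^{4-p'}\lambda^{p'}$. As $I$ is bounded, it follows that $W_\epsilon(\lambda)\ge c'(\epsilon^\theta\lambda_+)^p$ with $c'>0$. Young's inequality for the product $(\epsilon^\theta\lambda_+)(\epsilon^{-\theta}s)$ gives (5). ∎

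### 2.3 Two or more equations

Our first application needs only one suitable two-dimensional face.

**Theorem 2.** *Let $1<\kappa<2$. Suppose that $\mathcal G$ has a two-dimensional face $P$ with an edge $E$ such that, after renumbering the coordinates,*

- **(i)** *$x_4$ vanishes on $E$ but not on all of $P$;*
- **(ii)** *any two of the functions $1,x_1,x_2,x_3$ are linearly independent on $E$;*
- **(iii)** *the projection of $P$ onto $(x_1,x_2,x_3)$ is two-dimensional.*

*Then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable.*

*Proof.* By Remark 2, assume that $\mathcal G=P$. Use affine coordinates $(u,s)$ on $P$ with $s=x_4$. Then
$$x_j=k_j(u+d_j+h_js),\qquad j=1,2,3.$$
By (ii), the $k_j$ are nonzero and the $d_j$ are distinct. By (iii), the $h_j$ are not all equal.

For $(u^0,0)$ in the relative interior of $E$, put $\tau_j=1/(u^0+d_j)$. The determinant with rows $(1,\tau_j,h_j)$ is a nontrivial linear combination of the functions $1/(u^0+d_j)$, so it has finitely many zeros. Choose an open interval $U$ avoiding them and $s_0>0$ with $U\times[0,s_0]\subseteq P$. Let $\xi(u,s)$ be the point of $\mathcal S^\kappa$ above $(u,s)$.

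Fix $u^0\in U$ and write $\lambda=u-u^0$. Choose $\omega\in\mathbb R^3$ with
$$\sum_j\omega_j=\sum_j\omega_j\tau_j=0,$$
whose entry at the median $\tau_j$ is $-1$. Its other two entries are positive. The choice of $U$ gives $\sum_j\omega_jh_j\ne0$. Reversing the direction of $u$ negates $\tau$ and $h$, so we may assume that $D=-\sum_j\omega_jh_j>0$.

Put
$$\phi_j(\lambda)=\frac{(1+\tau_j\lambda)^\kappa}{\kappa(\kappa-1)\tau_j^2}.$$
Let $W$ be $\sum_j\omega_j\phi_j$ plus the affine function that makes $W(0)=W'(0)=0$. Since $r^{\kappa-2}$ is strictly convex,
$$W''(\lambda)=\sum_j\omega_j(1+\tau_j\lambda)^{\kappa-2}>0$$
for $\lambda\ne0$ in the relative interior of $E$. Also $W''(0)=W'''(0)=0$ and
$$W^{(4)}(0)=(\kappa-2)(\kappa-3)\sum_j\omega_j\tau_j^2>0.$$
Lemma 3 applies on $E$ with the functions $1,\lambda,\phi_1,\phi_2$, whose Wronskian at $0$ is $(\kappa-2)(\tau_2-\tau_1)$. It gives $W_\epsilon=c_0+c_1\lambda+\sum_j\omega_j^\epsilon\phi_j$. Define
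$$G_\epsilon(\lambda,s)=c_0+c_1\lambda+c_2s+\sum_j\omega_j^\epsilon\phi_j(\lambda+h_js),$$
with $c_2$ chosen so that $\partial_sG_\epsilon(0,0)=0$. Since $\phi_j(\lambda+h_js)$ is a multiple of $y_j$, this function is affine in $(x,y)$.

The coefficients of $G_\epsilon$ converge as $\epsilon\to0$, and $\partial_\lambda\partial_sG_\epsilon(0,0)\to-D$. On a small fixed set $Q=\{|\lambda|<r,\ 0\le s<r\}$ we therefore have
$$G_\epsilon(\lambda,s)\ge W_\epsilon(\lambda)-2D\lambda_+s-Cs^2,\qquad \partial_sG_\epsilon(-\epsilon,0)\ge D\epsilon/2.$$
By (5), the function $F=G_\epsilon+C'(\epsilon^{-\theta}s)^\kappa$ is nonnegative on $Q$ for a large fixed $C'$.

On the compact set $P\setminus Q$, the uniform limit of $G_\epsilon$ is positive wherever $s=0$. Hence, for small $\epsilon$, we have $G_\epsilon>0$ on that set when $s$ is at most some fixed $s_1>0$. When $s\ge s_1$, the added term tends uniformly to infinity. Thus $F\ge0$ on $P$ for small $\epsilon$.

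The function $F$ is affine in $(x,y)$ and satisfies (a)–(c) with $v_\epsilon=u^0$ and $u_\epsilon=u^0-\epsilon$. Theorem 1 completes the proof. ∎

For example, Theorem 2 applies to two adjacent demand nodes,
$$\mathcal G=\{x\in[0,1]^4:\ x_1+x_4-x_2=\delta_1,\ x_2-x_3=\delta_2\},$$
where $\delta_1,\delta_2>0$ and $\delta_1+\delta_2<1$. Its hypotheses also hold for polytopes in general position.

**Corollary 1.** *Let $1<\kappa<2$, and let $\mathcal G=\{x\ge0:Ax=b\}$ be a nonempty subset of $[0,1]^n$, where $A\in\mathbb R^{m\times n}$ and $2\le m\le n$. Suppose that any $m$ columns of $[A\ \,b]$ are linearly independent. If $n\ge m+2$, then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable. For rational $\kappa$, it is conic representable if and only if $n\le m+1$.*

*Proof.* Let $n\ge m+2$. Every vertex has exactly $m$ positive coordinates. Allowing one more coordinate to be positive gives an edge $E$. Allowing a second one gives a two-dimensional face $P$. Call this second coordinate $x_4$, and choose $x_1,x_2,x_3$ among the $m+1$ coordinates in the support of $E$.

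The solutions $(x,x_0)$ of $Ax=bx_0$ with $x$ supported on those $m+1$ coordinates form a plane. Any two of the $m+2$ variables are coordinates on this plane, because the other $m$ columns are independent. This gives (ii). The same argument for $Ax=0$ on the support of $P$ gives (iii), so Theorem 2 applies.

If $n\le m+1$ and $\kappa$ is rational, then $\mathcal S^\kappa$ is compact and semialgebraic of dimension at most one. The convex hull of every such set is semidefinite representable [12]. ∎

## 3 Ground Sets with a Single Equation

On an edge of the ground set (1), at most two coordinates vary, so Theorem 2 does not apply. We place the two zeros inside a two-dimensional face instead. Section 3.1 gives a sufficient condition for doing so. Sections 3.2 and 3.3 verify it for network nodes and for the simplex. Section 3.4 explains the interval $(3/2,2)$.

### 3.1 Flat points

In this subsection we allow $y_j=x_j^{\kappa_j}$ with $\kappa_j>1$, and we put $q_j=1/(\kappa_j-1)$. Scaling a coordinate changes $\mathcal S^\kappa$ by an invertible linear map. We may therefore work with
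$$\mathcal G=\Big\{x\in\prod_{j=1}^4[0,\bar x_j]:\ \sum_{j=1}^4a_jx_j=\delta\Big\},\qquad a_1=a_2=1,\quad a_3,a_4\in\{-1,1\},\tag{6}$$
where all $\bar x_j>0$. Let $\mathcal F$ be the set of $z\in\prod_{j=1}^3(0,\bar x_j)$ with $(z,0)\in\mathcal G$. We identify $\mathcal F$ with an open subset of the plane through $(z_1,z_2)$.

For $z\in\mathcal F$ and $\tau_1,\tau_2>0$, put $\tau_3=-a_3$ and
$$W(\lambda)=\int_0^\lambda\Big(\delta-\sum_{j=1}^3a_jz_j(1+\tau_jr)_+^{q_j}\Big)\,dr.\tag{7}$$
The variable $\lambda$ will be the multiplier of the equation in (6). Note that $W(0)=W'(0)=0$.

**Definition 2.** A point $z\in\mathcal F$ is *flat* if there are $\tau_1,\tau_2>0$ such that

- **(F1)** $W$ has a zero of order exactly four at $0$ and is positive elsewhere on $\{\lambda:1+\tau_3\lambda\ge0\}$;
- **(F2)** the three functions $(1+\tau_j\lambda)^{q_j}$ have a nonzero Wronskian at $0$.

**Proposition 1.** *Let $\mathcal G$ be given by (6), and let $\kappa_4<2$. If the set of flat points has nonempty interior in $\mathcal F$, then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable.*

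*Proof.* Choose a box $U$ of flat points whose closure lies in $\mathcal F$. For $u\in U$ and $s$ below a small $s_0$, let $\xi(u,s)$ be the point of $\mathcal S^\kappa$ with $(x_1,x_2)=u$ and $x_4=s$.

Fix $z\in U$ and the corresponding $\tau_j$. Put $e_0=1$ and
$$e_j(\lambda)=-\frac{a_j}{\tau_j(q_j+1)}(1+\tau_j\lambda)_+^{q_j+1},\qquad j=1,2,3.$$
Then $W$ equals $\delta\lambda+\sum_jz_je_j$ up to a constant. By (F2), the functions $e_0,\dots,e_3$ have a nonzero Wronskian at $0$. Let
$$I=\{\lambda:\ 0\le1+\tau_3\lambda\le(2\bar x_3/z_3)^{\kappa_3-1}\}.$$
Apply Lemma 3 in the variable $a_4\lambda$, with exponent $\kappa_4$. We obtain
$$W_\epsilon=c_0+\delta\lambda+\sum_{j=1}^3c_je_j,$$
with $c_0$ bounded, $c_j\to z_j$, and double zeros at $0$ and $-a_4\epsilon$. Moreover, with $g_4(s)=C(\epsilon^{-\theta}s)^{\kappa_4}$,
$$W_\epsilon(\lambda)+g_4(s)-a_4\lambda s\ge0\qquad(\lambda\in I,\ s\ge0).\tag{8}$$

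For $j=1,2,3$ define
$$g_j(r)=\frac{a_j}{\tau_j}\Big(\frac{c_j^{1-\kappa_j}}{\kappa_j}r^{\kappa_j}-r\Big),\qquad X_j(\lambda)=c_j(1+\tau_j\lambda)_+^{q_j}.$$
Substitution gives
$$g_j(X_j(\lambda))-a_j\lambda X_j(\lambda)=c_je_j(\lambda),$$
and $g_j'(X_j(\lambda))=a_j\lambda$ when $1+\tau_j\lambda\ge0$. For $j=1,2$, the function $g_j$ is strictly convex and $X_j(\lambda)$ minimizes $g_j(r)-\lambda r$ over $r\ge0$.

Let $f_\epsilon=c_0+\sum_{j=1}^4g_j(x_j)$, which is affine in $(x,y)$. Given $x\in\mathcal G$, choose $\lambda\in I$ with $X_3(\lambda)=x_3$. This is possible once $c_3\ge z_3/2$. The equation in (6) and inequality (8) give
$$f_\epsilon=c_0+\delta\lambda+\sum_{j=1}^4\big(g_j(x_j)-a_j\lambda x_j\big)\ge W_\epsilon(\lambda)+g_4(x_4)-a_4\lambda x_4\ge0.\tag{9}$$

Now let $\lambda$ be one of the two double zeros. The equation $W_\epsilon'(\lambda)=0$ says that $(X_1(\lambda),X_2(\lambda),X_3(\lambda),0)$ satisfies the equation in (6). At this point $f_\epsilon=W_\epsilon(\lambda)=0$. Along $s\mapsto\xi(u,s)$, the coordinate $x_3$ has derivative $-a_3a_4$. Hence, for $u=(X_1(\lambda),X_2(\lambda))$,
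$$\lim_{s\downarrow0}\frac{f_\epsilon(\xi(u,s))}{s}=-a_3a_4\,g_3'(X_3(\lambda))=-a_4\lambda.$$
Let $v_\epsilon$ correspond to $\lambda=0$ and $u_\epsilon$ to $\lambda=-a_4\epsilon$. Both points tend to $(z_1,z_2)$, their distance is $O(\epsilon)$, and the two slopes are $0$ and $\epsilon$. Condition (c) holds because $c_0,g_1,g_2,g_3$ are bounded on $\mathcal G$ uniformly in $\epsilon$. Theorem 1 applies. ∎

### 3.2 A node of a water network

We return to a common exponent and prove the main result.

**Theorem 3.** *Let $3/2<\kappa<2$, and let $\mathcal G=\{x\in[0,1]^n:a^Tx=b\}$ with all $a_j\ne0$. Suppose that, after renumbering, $a_2,a_3,a_4$ do not all have the same sign and some $\hat x\in\mathcal G$ satisfies*
$$0<\hat x_1<1,\qquad \hat x_2=\hat x_3=\hat x_4=0.$$
*Then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable.*

*Proof.* By Remark 2, fix $x_j=\hat x_j$ for $j\ge5$. Negating the equation and permuting the indices $2,3,4$ if necessary, assume that $a_1,a_2>0>a_3$. After scaling, we are in the setting (6) with $a_3=-1$ and $0<\delta<\bar x_1$. Thus $\tau_3=1$. Put
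$$q=\frac1{\kappa-1}\in(1,2),\qquad p=q+1\in(2,3).$$

Take $0<\tau_1<1<\tau_2<3/p$. Define $\omega_1,\omega_2>0$ by
$$\omega_1+\omega_2=\omega_1\tau_1+\omega_2\tau_2=1,$$
and set
$$z_3=\frac{\delta}{\omega_1/\tau_1+\omega_2/\tau_2-1},\qquad z_j=\frac{\omega_jz_3}{\tau_j}\quad(j=1,2).$$
These numbers are positive by the strict convexity of $1/r$, and $z_1+z_2-z_3=\delta$. As $\tau_1\to0$ with $\tau_2$ fixed, $z$ tends to $(\delta,0,0)$. Hence $z\in\mathcal F$ for a nonempty open set of pairs $(\tau_1,\tau_2)$.

Each $z$ arises from at most two pairs, because they lie on both the line $z_1\tau_1+z_2\tau_2=z_3$ and the ellipse $z_1\tau_1^2+z_2\tau_2^2=z_3$. By (D4), the points $z$ cover a nonempty open subset of $\mathcal F$. By Proposition 1, it remains to show that they are flat.

The Wronskian in (F2) is $q^2(q-1)$ times the Vandermonde determinant of the distinct numbers $\tau_1,\tau_2,1$. So (F2) holds.

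For (F1), differentiation of (7) gives, for $\lambda\ge-1$,
$$W''(\lambda)=qz_3\Big[(1+\lambda)^{q-1}-\sum_{j=1}^2\omega_j(1+\tau_j\lambda)_+^{q-1}\Big].$$
Therefore $W''(0)=W'''(0)=0$ and
$$W^{(4)}(0)=q(q-1)(2-q)\,z_3\,(\omega_1\tau_1^2+\omega_2\tau_2^2-1)>0.$$

To prove that $W$ is positive at every other point of $[-1,\infty)$, define
$$H(r)=\int_0^1(1-\sigma)(1+\sigma r)_+^{q-1}\,d\sigma.$$
For $r\ne0$ we have
$$H(r)=\frac{(1+r)_+^p-1-pr}{pq\,r^2},$$
so $H$ is continuously differentiable on $\mathbb R$. The integral shows that $H$ is strictly concave on $[-1,\infty)$. For $-3/p<r<-1$, the second formula gives
$$H''(r)=-\frac{2(3+pr)}{pq\,r^4}<0.$$
Thus $H$ is strictly concave on $(-3/p,\infty)$. Taylor's formula yields
$$W(\lambda)=qz_3\lambda^2\big[H(\lambda)-\omega_1H(\tau_1\lambda)-\omega_2H(\tau_2\lambda)\big].$$
For $\lambda\ge-1$, all three arguments exceed $-3/p$. By Jensen's inequality, $W(\lambda)>0$ unless $\lambda=0$. This proves (F1). ∎

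Two cases are of direct interest for networks.

**Corollary 2.** *Let $3/2<\kappa<2$. Then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable in either of the following cases:*

- **(i)** *$\mathcal G=\{x\in[0,1]^4:x_1+x_2-x_3\pm x_4=\delta\}$ with $0<\delta<1$;*
- **(ii)** *$\mathcal G$ is given by (1) with $b=0$ and $n\ge5$, and the $a_j$ are nonzero with at least two of each sign.*

*Proof.* In case (i), take $\hat x=(\delta,0,0,0)$. In case (ii), send a small flow through one entering and one leaving pipe. At least three pipes remain idle, and both directions occur among them. ∎

For $\kappa=1.852$, the hull in case (i) is a compact convex semialgebraic set with no conic representation. For $\kappa=2$, the same ground set has a semidefinite representable hull by [1].

### 3.3 The standard simplex with several exponents

When the exponents differ, the coefficients of the equation may all have the same sign.

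**Theorem 4.** *Let $n\ge4$, $\mathcal G=\Delta^n$ and $y_j=x_j^{\kappa_j}$ with all $\kappa_j>1$. If at least three exponents are smaller than $2$ and at least one is larger than $2$, then $\operatorname{conv}(\mathcal S^\kappa)$ is not conic representable.*

*Proof.* Passing to a face, assume that $n=4$ and $\kappa_1,\kappa_2,\kappa_4<2<\kappa_3$. We are in the setting (6) with $\tau_3=-1$ and $q_1,q_2>1>q_3$. Write $\mu_j=(q_j-1)\tau_j$ and $\mu=\mu_3=1-q_3\in(0,1)$. Choose $\tau_1,\tau_2$ with
$$7\mu/8<\mu_1<\mu<\mu_2<9\mu/8.$$
Define $\omega_1,\omega_2>0$ by $\omega_1+\omega_2=1$ and $\omega_1\mu_1+\omega_2\mu_2=\mu$. Define $z\in\mathcal F$ by $z_1+z_2+z_3=1$ and $q_j\tau_jz_j=\omega_jq_3z_3$ for $j=1,2$.

Given $z$, the pair $(\tau_1,\tau_2)$ satisfies
$$\sum_{j=1}^2q_jz_j\tau_j=q_3z_3,\qquad\sum_{j=1}^2q_j(q_j-1)z_j\tau_j^2=\mu q_3z_3.$$
These are again a line and an ellipse, so the points $z$ cover a nonempty open set by (D4). We show that they are flat.

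For $\lambda<1$,
$$\frac{W''(\lambda)}{q_3z_3}=(1-\lambda)^{-\mu}-\sum_{j=1}^2\omega_j(1+\tau_j\lambda)_+^{q_j-1}.$$
Put $\ell=\min\{\lambda^2,|\lambda|\}$. Since $-\log(1-\lambda)\ge\lambda+\ell/4$, the first term is at least $e^{\mu\lambda+\mu\ell/4}$. The sum is at most
$$\sum_{j=1}^2\omega_je^{\mu_j\lambda}\le e^{\mu\lambda}\cosh(\mu\lambda/8)\le e^{\mu\lambda+\mu\ell/8}.$$
Hence $W''$ is positive for $\lambda\ne0$ and is at least a positive multiple of $\lambda^2$ near $0$. As $W''(0)=0$, condition (F1) follows.

Finally, put $k_j=q_j\tau_j$, so that $k_1,k_2>0>k_3$. The Wronskian in (F2) has columns $(1,k_j,k_j\mu_j)$ and equals
$$k_1(\mu_1-\mu)(k_3-k_2)-k_2(\mu_2-\mu)(k_3-k_1)>0.$$
Proposition 1 completes the proof. ∎

### 3.4 The role of the interval $(3/2,2)$

By (9), the functions constructed for Theorem 3 have exactly two minimizers on the face $x_4=0$, both in its relative interior. For a common exponent outside $(3/2,2)$, this cannot happen at any node.

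**Proposition 2.** *Let $\mathcal G$ be given by (1), and let $1<\kappa\le3/2$ or $\kappa\ge2$. The restriction of $f=\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ to the relative interior of a face of $\mathcal G$ has at most one strict local minimizer.*

*Proof.* After deleting the coordinates that are constant on the face, its relative interior has the form $\{x\in(0,1)^n:a^Tx=b\}$. Suppose that there are two strict local minimizers. Then $f$ is not convex, so some $\beta_k<0$. On the other hand, $f$ cannot be concave along a feasible direction. Varying $x_k$ alone shows that $a_k\ne0$. Varying $x_j$ and $x_k$ shows that $\beta_j>0$ for all $j\ne k$.

Put $q=1/(\kappa-1)$ and
$$\ell_j(\lambda)=\frac{\lambda a_j-\alpha_j}{\kappa\beta_j},\qquad x_j(\lambda)=\ell_j(\lambda)^q,\qquad\psi(\lambda)=a^Tx(\lambda).$$
The minimizers are $x(\lambda_1)$ and $x(\lambda_2)$ for some $\lambda_1<\lambda_2$, and all $\ell_j$ are positive on $[\lambda_1,\lambda_2]$. We have $\psi'=\sum_ja_j^2/h_j$, where $h_j$ is the $j$-th diagonal entry of the Hessian of $f$ at $x(\lambda)$. Apply the second-order necessary condition to the direction in $a^\perp$ with entries $a_j/h_j$ for $j\ne k$. It gives $\psi'(\lambda_1)\le0$ and $\psi'(\lambda_2)\le0$.

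Now
$$\frac{\psi'}{\ell_k^{\,q-1}}=\frac q\kappa\Big[\frac{a_k^2}{\beta_k}+\sum_{j\ne k}\frac{a_j^2}{\beta_j}\Big(\frac{\ell_j}{\ell_k}\Big)^{q-1}\Big].$$
Each ratio $\ell_j/\ell_k$ is an affine function of $1/\ell_k$. Since $q-1\notin(0,1)$, the right-hand side is convex in $1/\ell_k$. Hence $\psi'\le0$ on $[\lambda_1,\lambda_2]$. As $\psi=b$ at both endpoints, $\psi$ is constant. The curve $x(\lambda)$ is then feasible, and $f$ has derivative $\lambda\psi'=0$ along it. This contradicts strict minimality. ∎

## 4 Conclusion

For $3/2<\kappa<2$, one demand node with four pipes can have a convex hull that no finite formulation with semidefinite, power and exponential cones describes. At such a node, no finite strengthening of the relaxations in [6] within these cones is exact for all objectives. With two or more equations, the same failure occurs for every $1<\kappa<2$ on all polytopes $\{x\ge0:Ax=b\}$ in general position of dimension at least two.

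Two questions are left open. First, is the hull of a single node semidefinite representable for every rational $\kappa>1$ outside $(3/2,2)$? Proposition 2 rules out our construction there, but does not provide a representation. Second, our inequalities use the behaviour of $x^\kappa$ at zero flow. We do not know whether positive lower bounds on all flows restore representability at a water network node.
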